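\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dir}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Tight Bounds on Learning Nonparametric Mixtures\\ from Several Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f=w_1f_1+w_2f_2$, where $f_i$ is a standard Gaussian convolved with an arbitrary distribution on an interval $I_i$, and the two intervals are separated. Aragam and Tai showed that learning $f_1$ and $f_2$ from i.i.d.\ data takes $(1/\eps)^{\Theta(\log\log(1/\eps))}$ samples. We ask what becomes of this bound when the learner may sample from $J$ \emph{environments} of its choice, each a log-concave reweighting of $f$, such as an exponential tilt or the restriction to a tail. We show that the sample complexity is
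$$
(1/\eps)^{\Theta\left(1+\frac{\log\log(1/\eps)}{J}\right)}.
$$
Thus $\Theta(\log\log\frac1\eps)$ environments are necessary and sufficient for polynomial sample complexity. The lower bound allows adaptivity, and the algorithm does not use it.

We also find the best polynomial. For intervals of equal length, with gap $R$ and total diameter $D$, the sample complexity with unrestricted reweighting is $\eps^{-2D/R+o(1)}$. An explicit formula covers unequal lengths. In contrast, deconvolution needs exponentially many samples however the environments are chosen.
\end{abstract}

\section{Introduction}\label{sec:intro}

A mixture model describes a population made of subpopulations whose labels are not observed. When the subpopulations are nonparametric, recovering them can be much harder than estimating the overall density. Aragam and Tai \cite{AT} measured the difference in a basic example: two components, each a Gaussian convolved with an arbitrary distribution on its own interval. The density can be estimated from polynomially many samples, and the latent distribution needs exponentially many. The components fall strictly in between, at $(1/\eps)^{\Theta(\log\log(1/\eps))}$.

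That result concerns a single i.i.d.\ sample. A common response to a hard latent variable problem is to observe the same system under several conditions, or \emph{environments}. This suggests a question.
\begin{quote}
\emph{Can additional environments remove the factor $\log\log\frac1\eps$ from the exponent, and if so, how many are needed?}
\end{quote}
We show that $J$ environments divide this factor by $J$, up to constants, until the exponent is bounded. So the iterated logarithm of \cite{AT} counts something: it is the number of environments needed to make the problem polynomial. Once there are enough environments, the optimal exponent is an elementary function of the four endpoints of the intervals. Two settings motivate our notion of environment.

\paragraph{Shifts of a latent variable.}
Identifiability results for deep generative models often assume that the latent distribution moves within an exponential family from one environment to the next, while the noise stays fixed \cite{ivae}. In our model the simplest such shift multiplies the latent distribution by $e^{t\mu}$, with $t$ known. The components are already identifiable from one environment, so any benefit of the others is purely quantitative.

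\paragraph{Conditional and selective sampling.}
A study may recruit only subjects whose measurement exceeds a threshold, or recruit with a probability that depends on the measurement \cite{vardi}. In distribution testing, the corresponding resource is an oracle that returns a sample conditioned on a chosen set \cite{cfgm,crs}.

\subsection{Problem Definition}

Write $g_\mu(x)=(2\pi)^{-1/2}e^{-(x-\mu)^2/2}$. Fix two known disjoint compact intervals of positive length. After a translation they are
\[
I_1=[-b,a_1],\qquad I_2=[a_2,b],\qquad -b<a_1<a_2<b .
\]
Put $E=I_1\cup I_2$, and let $R=a_2-a_1$ be the gap and $D=2b$ the diameter. We consider densities
\begin{equation}\label{eq:model}
f=\nu*g_0=w_1f_1+w_2f_2,\qquad \nu=w_1\nu_1+w_2\nu_2,\qquad f_i=\nu_i*g_0,
\end{equation}
where $\nu_i$ is a probability measure on $I_i$, $w_1+w_2=1$ and $w_i\ge\frac14$. In the terminology of \cite{AT}, the $f_i$ are \emph{interval Gaussians}. We call $f$ \emph{balanced} if $w_1=w_2=\frac12$.

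A \emph{selection function} is a measurable $q\ge0$ with $0<\int qg_\mu<\infty$ for all $|\mu|\le b$. Its \emph{environment} is the density
\[
f^q=\frac{qf}{\int qf}.
\]
An algorithm with $n$ samples works in $n$ rounds. In each round it names a selection function $q$, which may depend on the past and on private randomness, and receives a fresh sample from $f^q$. It is not told the normalizing constant. It \emph{learns to accuracy $\eps$} if, for every $f$ as in \eqref{eq:model}, with probability at least $0.99$ it returns densities with $\norm{f_i-\wh f_i}_1<\eps$ for $i=1,2$.

\subsection{Sampling Assumptions}\label{sec:sampling}

Let $\theta(q)$ be the mean of $g_0^q=qg_0/\int qg_0$. We call $|\theta(q)|$ the \emph{strength} of $q$. For $J\in\{1,2,\dots,\infty\}$ and $T\in[1,\infty]$, a \emph{$(J,T)$-algorithm} uses at most $J$ distinct selection functions in each run, all log-concave and of strength at most $T$. Log-concave functions include indicators of intervals, Gaussian windows, and logistic or probit selection probabilities. Our algorithms need only one of the following two families, and either will do.
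\begin{itemize}
\item \emph{Tilts.} The tilt at $t$ is $q(x)=e^{tx}$, of strength $|t|$. Since $e^{tx}g_\mu(x)=e^{t\mu+t^2/2}g_\mu(x-t)$, subtracting $t$ from a sample gives a sample of $\nu^t*g_0$, where $\nu^t\propto e^{t\mu}\nu$. This is the latent shift described above.
\item \emph{Tails.} The tail at $t$ is $\one\{x\ge t\}$ if $t>0$, $\one\{x\le t\}$ if $t<0$, and the constant $1$ if $t=0$. The overshoot of a Gaussian beyond $t$ is stochastically smaller than a half-normal variable, so the strength is at most $|t|+\sqrt{2/\pi}<|t|+\frac45$.
\end{itemize}

\subsection{Learning Goal}

As in \cite{AT}, the target is the pair of components. This task lies between density estimation, which asks for $f$, and deconvolution, which asks for $\nu$. An oracle that made all three tasks easy would say little about the middle one. We therefore also examine deconvolution, and find that it remains exponentially hard.

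\section{Related Work}

Table~\ref{tab} summarizes the bounds.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Access & Goal & Samples & Source\\
\midrule
i.i.d. & $f_1,f_2$ & $(1/\eps)^{\Theta(\log\log(1/\eps))}$ & \cite{AT}\\
\midrule
$J$ log-concave environments & $f_1,f_2$ & $(1/\eps)^{\Theta(1+\log\log(1/\eps)/J)}$ & Theorems \ref{thm:lower}, \ref{thm:upper}\\
Arbitrary environments & $f_1,f_2$ & $(1/\eps)^{2D/R+o(1)}$ & Theorem \ref{thm:exact}\\
Arbitrary environments & $\nu$ & $2^{\Omega(1/\eps)}$ & Theorem \ref{thm:decon}\\
\bottomrule
\end{tabular}
\caption{Sample complexity by type of access. The third row is for intervals of equal length.}
\label{tab}
\end{table}

\paragraph{Nonparametric Mixtures}
Identifiability and consistency for separated convolutional components are studied in \cite{adxr,AY}. The closest work is \cite{AT}, whose upper bound assumes unit intervals with centers more than $4$ apart. We borrow their device of building a signed measure that the data cannot see and splitting it into its positive and negative parts. Near-polynomial rates have since been obtained for Bayesian estimates of the components \cite{zwgn} and for the masses of separated blocks of the mixing measure \cite{local}. Rates for Gaussian deconvolution are logarithmic \cite{fan,nguyen}. We are not aware of earlier bounds for \eqref{eq:model} with more than one environment.

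\paragraph{Conditional and Biased Sampling}
Conditional samples are known to circumvent lower bounds in distribution testing \cite{cfgm,crs} and in learning hidden Markov models \cite{kkmz}. Estimation from several biased samples goes back to Vardi \cite{vardi}; see \cite{kstv} for a recent adaptive model. Harris and Kolmogorov \cite{HK} determine the cost of estimating a Gibbs distribution from its exponential tilts. In their problem the tilted variable is observed without noise. Lee, Gilad-Bachrach and Caruana \cite{lgc} use several samples of a mixture to improve clustering.

\paragraph{Analytic Methods}
The use of complex analysis to bound a polynomial sample complexity follows Moitra and Saks \cite{MS} and Polyanskiy, Suresh and Wu \cite{PSW}, who found the exact exponent for lossy population recovery. That harmonic measure governs the stability of analytic continuation is classical \cite{ransford}. So is the role of a saddle point in the gap, for polynomial approximation on two intervals \cite{fuchs}. Our lower bound uses a discrete relative of the Remez inequality of Borwein and Erd\'elyi \cite{BE} for exponential sums. It handles adaptivity with a Gaussian prior, a standard idea in information-based complexity \cite{tww}.

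\section{Our Results}

Throughout, $k=\log\frac1\eps$ and $\log_+=\max\{\log,0\}$. Constants $c,C>0$ depend only on $I_1,I_2$ unless stated otherwise, and so does the meaning of ``sufficiently small $\eps$''. In particular they do not depend on $J$ or $T$. Define
\[
\Psi=1+\frac{\log k}{J}+\log_+\frac kT .
\]
We begin with the lower bound, which holds even when the weights are known.

\begin{theorem}\label{thm:lower}
Let $\eps$ be sufficiently small. Every $(J,T)$-algorithm that learns balanced mixtures to accuracy $\eps$ uses at least $(1/\eps)^{c\Psi}$ samples.
\end{theorem}

It is matched for all $J$ and $T$.

\begin{theorem}\label{thm:upper}
Let $\eps$ be sufficiently small. There is a nonadaptive $(J,T)$-algorithm that learns to accuracy $\eps$ from $(1/\eps)^{C\Psi}$ samples. It can be run with tilts only or with tails only. When $J=1$ it uses i.i.d.\ samples from $f$.
\end{theorem}

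Hence the sample complexity is polynomial if and only if
\[
J=\Omega\big(\log\log\tfrac1\eps\big)\qquad\text{and}\qquad T=\Omega\big(\log\tfrac1\eps\big).
\]
A tilt of strength $O(\log\frac1\eps)$ changes latent probabilities only by factors polynomial in $1/\eps$. The case $J=1$ recovers the bounds of \cite{AT}.

Next we identify the polynomial. Define $\omega\in(0,1)$ by
\begin{equation}\label{eq:omega}
\sin\frac{\pi\omega}{2}=\frac{\sin\frac{\pi R}{2D}}{\cos\frac{\pi(|I_1|-|I_2|)}{2D}} .
\end{equation}
For intervals of equal length this is simply $\omega=R/D$.

\begin{theorem}\label{thm:exact}
\begin{enumerate}
\item[(a)] Let $\eps$ be sufficiently small. Every algorithm that learns balanced mixtures to accuracy $\eps$, with any number of arbitrary selection functions, uses at least $c\,\eps^{-2/\omega}k^{-5/\omega}$ samples.
\item[(b)] For every $\kappa>0$ there are $C_\kappa,\eps_\kappa>0$ such that, for $\eps<\eps_\kappa$, a nonadaptive algorithm learns to accuracy $\eps$ from $\eps^{-2/\omega-\kappa}$ samples. It uses at most $C_\kappa\log k$ tilts, or at most $C_\kappa\log k$ tails, of strength at most $C_\kappa k$.
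\end{enumerate}
\end{theorem}

For unit intervals with centers $r>1$ apart, the optimal exponent is $2(r+1)/(r-1)$. For the intervals $[-2,-1]$ and $[0,1]$ of the hard instance in \cite{AT}, the sample complexity is $\eps^{-6+o(1)}$. No comparable improvement is possible for the mixing measure.

\begin{theorem}\label{thm:decon}
Let $\eps$ be sufficiently small. Every algorithm that estimates $\nu$ within Wasserstein-$1$ distance $\eps$ with probability $0.99$, with any number of arbitrary selection functions, uses at least $2^{c/\eps}$ samples.
\end{theorem}

\begin{remark}
We comment on two of the assumptions.
\begin{itemize}
\item The upper bound proofs control $\norm{w_if_i-\wh w_i\wh f_i}_1$ for arbitrary weights. Running the algorithm at accuracy $\eps^2$ therefore extends Theorem~\ref{thm:upper} to $w_i\ge\eps$.
\item Counting environments requires some restriction such as log-concavity, because several can be packed into one. Take $q=\sum_{j\le J} q_j$ with $q_j(x)=e^{t_jx-t_j^2/2}$ and $|t_j|\le T$. Give a sample $x$ of $f^q$ the label $j$ with probability $q_j(x)/q(x)$. Samples with label $j$ follow $f^{q_j}$, and each label has probability at least $e^{-2bT}/J$.
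\end{itemize}
\end{remark}

\section{Proof Overview}

Both halves of the argument concern the entire function
\begin{equation}\label{eq:M}
M(x)=\frac{f(x)}{g_0(x)}=\int e^{x\mu-\mu^2/2}\dir\nu(\mu).
\end{equation}
A log-concave environment shows the learner $M$ near the point $\theta(q)$, up to an unknown factor. Complete proofs are in the appendices.

\subsection{Lower Bounds}

Let $t=\theta(q)$. Up to an $L^1$ error $(C/d)^{d/2}$, the environment $f^q$ is determined by the $d$ numbers $\int\mu^ie^{t\mu}\dir\nu$, $i<d$. If $n$ is much smaller than $(d/C)^{d/2}$, an algorithm with $J$ environments can therefore be simulated from $N=Jd$ such measurements.

We show that $N$ measurements cannot give accuracy better than $e^{-CN}$, wherever the points $t$ lie. The reason is that an exponential sum with $N$ terms that is small on both intervals cannot be more than $e^{CN}$ times larger in the gap. Both intervals are needed here: the left one controls the decreasing terms and the right one controls the increasing terms. This forces $Jd\gtrsim k$, and so $\log n\gtrsim(k/J)\log(k/J)$. The perturbation that the measurements miss depends on the environments, which are chosen adaptively. We therefore draw $\nu$ from a Gaussian prior, under which every unmeasured direction keeps its full variance.

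Arbitrary environments are defeated by two mixtures whose \emph{ratio} is close to $1$ on the whole line. We construct their difference as the jump across $E$ of an analytic function on the strip $|\re z|<b$ slit along $E$. Its main factor has modulus $1$ on the slits and $e^{-L}$ on the sides. The sides bound the ratio by $1+O(e^{-L})$. The difference between the components is an integral along a curve through the gap. It is dominated by a saddle point, where the modulus is $e^{-\omega L}$. Setting $e^{-\omega L}\approx\eps$ gives $n\gtrsim e^{2L}\approx\eps^{-2/\omega}$.

\subsection{Upper Bounds}

The algorithm samples from evenly spaced environments and returns any mixture $\wh f$ that fits all of them. Each environment determines $M'/M$ to accuracy $e^{-L}$, with $L\approx\frac12\log n$, on one short window. To remove the unknown normalizing constants, we study the Wronskian $M'\wh M-M\wh M'$. It has exponential type and is small on $J$ windows.

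A potential estimate spreads this smallness over an interval of length $\Theta(k)$, at the price of dividing $L$ by $O(\Psi)$. The term $(\log k)/J$ is the contribution of a single window to the potential of the uniform measure on all $J$ windows. When $J$ is a large multiple of $\log k$, the estimate can be iterated over several scales, and almost nothing is lost.

Finally, knowing $M$ to relative accuracy $e^{-L}$ on a long interval controls a Cauchy transform of $\nu$ on the sides of a slightly wider strip. The maximum principle carries this bound to the curve used in the lower bound, and Cauchy's formula recovers the components with error about $e^{-\omega L}$.

\section{Conclusion}

The super-polynomial cost of learning two interval Gaussians persists with any bounded number of log-concave environments, and disappears at $\Theta(\log\log\frac1\eps)$ of them. With enough environments the optimal exponent is $2/\omega$, and neither adaptivity nor general selection functions improve it. We have not determined the constants in Theorems~\ref{thm:lower} and~\ref{thm:upper}, or the lower-order factor in Theorem~\ref{thm:exact}. We have also not analyzed running time, although the fitting step is a feasibility problem with constraints linear in the mixing measure. Latent shifts of unknown strength are a natural next case.

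\appendix

\section{Preliminaries}

By reflection we may assume $|I_1|\ge|I_2|$, that is, $a_1+a_2\ge0$. The lemmas are stated where they are used and proved in Appendix~\ref{sec:detail}.

\paragraph{Gaussians and Signed Measures}
We allow complex centers, for which $|g_z(x)|=e^{(\im z)^2/2}g_{\re z}(x)$. For a signed measure $\sigma$ on $[-b,b]$, let $\norm\sigma$ be its total variation norm and $\sigma_2$ its restriction to $I_2$. Since $\int\mu\dir\sigma=\int x\,(\sigma*g_0)(x)\dir x$, splitting the last integral at $|x|=K$ gives
\begin{equation}\label{eq:mean}
\Big|\int\mu\dir\sigma\Big|\le K\norm{\sigma*g_0}_1+Ce^{-K}\norm\sigma\qquad(K>0).
\end{equation}
From \eqref{eq:M}, for real $x,x_0$ and complex $z$,
\begin{equation}\label{eq:growth}
|M^{(j)}(z)|\le b^jM(x_0)e^{b|z-x_0|},\qquad M(x)\ge M(x_0)e^{-b|x-x_0|}.
\end{equation}

\paragraph{Probability}
If $q$ is log-concave, then $g_0^q$ has variance at most $1$ \cite{BL}. Applied to every $e^{\lambda x}q$, this bounds the second derivative of the cumulant generating function of $g_0^q$ by $1$. Hence
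\begin{equation}\label{eq:subg}
\int e^{\lambda(x-\theta(q))}g_0^q(x)\dir x\le e^{\lambda^2/2}\qquad(\lambda\in\R).
\end{equation}
The empirical distribution function of $n$ i.i.d.\ samples is uniformly within $\eta$ of the true one, except with probability at most $2e^{-2n\eta^2}$ \cite{massart}.

\paragraph{Analysis}
We use the following form of the Landau--Kolmogorov inequality \cite[Chapter 2]{DL}. If $r\ge3$, $\phi\in C^r[0,1]$, $|\phi|\le\eta\le1$ and $|\phi^{(r)}|\le B$, then
\begin{equation}\label{eq:LK}
|\phi'|+|\phi''|\le C_r(1+B)\eta^{1-2/r}.
\end{equation}
We also use the extended maximum principle \cite[Section 3.6]{ransford}. If a subharmonic function on an open subset of a strip is bounded above, and has upper limit at most $0$ at every finite boundary point, then it is at most $0$.

\paragraph{The Slit Strip}
Let $\Omega=\{z\in\C:|\re z|<b\}$. The function $h$ below is the harmonic measure of the sides of $\Omega$ in $\Omega\setminus E$, and $\omega$ is its value at the saddle point.

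\begin{lemma}\label{lem:conf}
There are an analytic function $H$ on $\Omega\setminus E$ and a conformal map $\psi$ of the unit disc onto $\Omega\setminus E$, both commuting with complex conjugation, such that $z_0=\psi(0)\in(a_1,a_2)$, $\psi'(0)>0$, and the following hold for $h=\re H$.
\begin{enumerate}
\item[(a)] We have $0<h<1$, and $h\to1$ as $|\im z|\to\infty$. Except at $\pm b$, the function $H$ extends continuously to the closure of the upper half of $\Omega$, and likewise of the lower half, with $h=0$ on $E$ and $h=1$ on $\partial\Omega$.
\item[(b)] For $-1<y<1$,
\[
H(\psi(iy))=\omega+\frac2\pi\arctan\frac{y^2\sin\pi\omega}{1-y^2\cos\pi\omega}.
\]
\item[(c)] The curve $\Gamma=\{\psi(iy):-1<y<1\}$ meets $\R$ only at $z_0$. It is the imaginary axis if $a_1+a_2=0$. Otherwise it is an arc of finite length from $b-iy_0$ to $b+iy_0$, for some $y_0>0$.
\end{enumerate}
\end{lemma}

\section{Proof for the Lower Bounds}

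\subsection{Construction for Arbitrary Environments}

A signed measure $\sigma$ on $E$ is \emph{$\eta$-hidden} if
\[
\norm\sigma\le\tfrac14,\qquad\sigma(I_1)=\sigma(I_2)=0,\qquad|\sigma*g_0|\le\eta\,(g_{-b}+g_b)\ \text{ on }\R .
\]

\begin{lemma}\label{lem:two}
If $\sigma$ is $\eta$-hidden and $\eta\le\frac18$, then $\sigma=\nu^+-\nu^-$ for two balanced mixing measures with the following property. Any algorithm that tells them apart with probability $0.99$, using arbitrary selection functions, takes at least $\eta^{-2}/150$ samples.
\end{lemma}

\begin{lemma}\label{lem:hard}
For all sufficiently large $L$ there is an $e^{-L}$-hidden $\sigma$ with
\[
\norm{\sigma_2*g_0}_1\ge cL^{-5/2}e^{-\omega L}.
\]
\end{lemma}

\subsection{Reduction to Linear Measurements}

A \emph{measurement of order $d$ at $t\in\R$} returns the exact values of $\int\mu^ie^{t\mu}\dir\nu$ for $0\le i<d$. One measurement suffices to imitate a log-concave environment.

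\begin{lemma}\label{lem:sim}
Let $q$ be a log-concave selection function, $d\ge1$, $T\ge1$ and $|\theta(q)-t|\le T$. To every $y\in\R^d$ one can assign a density $p_y$, depending only on $q,t,y$, with the following property. If $\nu$ is a probability measure on $[-b,b]$ and $y$ is its measurement of order $d$ at $t$, then
\[
\norm{f^q-p_y}_1\le(CT/d)^{d/2}.
\]
\end{lemma}

Measurements of small total order always miss a perturbation that moves the components. In the next lemma, neither the set $Z$ nor the constant depends on the points $t_j$.

\begin{lemma}\label{lem:miss}
For every $N\ge1$ there is a set $Z\subset E$, meeting both intervals and of size at most $CN$, with the following property. Let $V=\spn\{\mu^ie^{t_j\mu}:0\le i<d_j\}$, where $t_j\in\R$ and $\sum_jd_j\le N$. Then some signed measure $\sigma$ on $Z$ annihilates $V$ and satisfies
\[
\norm\sigma=1,\qquad\sigma(I_1)=\sigma(I_2)=0,\qquad\norm{\sigma_2*g_0}_1\ge e^{-CN}.
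\]
\end{lemma}

\begin{lemma}\label{lem:adapt}
There is a constant $C_1$ such that the following holds for $N\ge1$ and $\eps\le e^{-C_1N}$. Suppose that a randomized procedure makes adaptive measurements of total order at most $N$, whatever answers it receives, and returns $\wh f_2$. Then for some balanced mixture, $\norm{f_2-\wh f_2}_1<\eps$ has probability less than $\frac12$.
\end{lemma}

\subsection{Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
Take $L=(k-\frac52\log k-C)/\omega$ with $C$ large. Lemma~\ref{lem:hard} gives an $e^{-L}$-hidden $\sigma$ with $\norm{\sigma_2*g_0}_1\ge\eps$. The second components of the two mixtures in Lemma~\ref{lem:two} differ by $2\sigma_2*g_0$, so a learner tells these mixtures apart. Hence $n\ge e^{2L}/150\ge c\,\eps^{-2/\omega}k^{-5/\omega}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that a $(J,T)$-algorithm succeeds with $n$ samples. By Theorem~\ref{thm:exact}(a), $\log n\ge k$. It remains to treat the second and third terms of $\Psi$, each in the range where it exceeds a constant. Let $N=\lfloor k/C_1\rfloor$.

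Suppose $J\le\log k$, and put $d=\lfloor N/J\rfloor$. Whenever the algorithm names a new $q$, make a measurement of order $d$ at $\theta(q)$. Answer every request for $q$ with a sample from the density $p_y$ of Lemma~\ref{lem:sim}, applied with $1$ in place of $T$. The total order is at most $N$. Coupling the rounds one at a time shows that the success probability changes by at most $n(C/d)^{d/2}$, for every balanced mixture. By Lemma~\ref{lem:adapt}, this quantity is at least $0.49$. Therefore
\[
\log n\ge\frac d2\log\frac dC-1\ge c\,\frac{k\log k}{J}.
\]

Now suppose that $k/T$ exceeds a large constant. Make a single measurement of order $N$ at $t=0$. Every selection function has $|\theta(q)|\le T$, so Lemma~\ref{lem:sim} simulates all the environments from this measurement. The same argument gives
\[
\log n\ge\frac N2\log\frac N{CT}-1\ge c\,k\log\frac kT .
\]
Together these bounds give $\log n\ge ck\Psi$.
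\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decon}]
For a large integer $N$, let $\Delta=|I_2|/N$, $\mu_j=a_2+j\Delta$, and
\[
\sigma^0=\frac{2^{-N}}8\sum_{j=0}^N(-1)^j\binom Nj e^{(\mu_j^2-b^2)/2}\,\delta_{\mu_j}.
\]
Then $c\le\norm{\sigma^0}\le\frac18$. Since $e^{a_2x}|1-e^{\Delta x}|^N\le e^{b|x|}$,
\[
|\sigma^0*g_0(x)|=\frac{2^{-N}}8e^{-b^2/2}g_0(x)\,e^{a_2x}|1-e^{\Delta x}|^N\le\frac{2^{-N}}8\big(g_{-b}(x)+g_b(x)\big).
\]
Integration gives $|\sigma^0(I_2)|\le2^{-N}/4$. So $\sigma=\sigma^0-\sigma^0(I_2)\delta_b$ is $2^{-N}$-hidden and has norm bounded below. It lives on a grid of step $\Delta$, so the measures of Lemma~\ref{lem:two} satisfy $W_1(\nu^+,\nu^-)\ge\Delta\norm\sigma/2\ge c/N$. Choose $N=\lfloor c/(3\eps)\rfloor$ and apply that lemma.
\end{proof}

\section{Proof for the Upper Bounds}

In this section $\nu$ and $\wh\nu$ are probability measures on $E$, and hats denote the objects attached to $\wh\nu$. Put $m=M'/M$ and $\wh m=\wh M'/\wh M$.

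\subsection{From Environments to Windows}

A \emph{window} is a closed interval of length $\ell=k^{-2}$ inside $[-k^{3/2},k^{3/2}]$. Its selection function is the tilt, or the tail, at its point nearest to the origin. For a window containing the origin, this function is the constant $1$.

\begin{lemma}\label{lem:local}
Fix $\delta\in(0,1]$. Let $\eps$ be sufficiently small in terms of $\delta$, and let $L\ge k$. Let $q$ be the selection function of a window $Q$. If the distribution functions of $f^q$ and $\wh f^q$ differ by at most $3e^{-(1+\delta)L}$, then $|m-\wh m|\le e^{-L}$ on $Q$.
\end{lemma}

\subsection{Bounding the Error}

For $x_0\in\R$ and $\rho,L>0$, define
\begin{equation}\label{eq:u}
u(z)=1+\frac1L\log\frac{|M'(z)\wh M(z)-M(z)\wh M'(z)|}{(1+2b)e^{2b\rho}M(x_0)\wh M(x_0)} .
\end{equation}
This function is subharmonic on $\C$; we allow $u\equiv-\infty$. By \eqref{eq:growth}, $u\le1$ on the disc $|z-x_0|\le\rho$, and $u\le0$ at the real points of that disc where $|m-\wh m|\le e^{-L}$. Conversely, for real $x$,
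\begin{equation}\label{eq:back}
|m(x)-\wh m(x)|\le(1+2b)\exp\big(2b\rho+2b|x-x_0|-L(1-u(x))\big).
\end{equation}
The number of environments enters through the next lemma.

\begin{lemma}\label{lem:spread}
There is an absolute constant $c_0\in(0,\frac12)$ with the following property. Let $K\subset[x_0-\tau,x_0+\tau]$ be a union of $N$ closed intervals of length $\ell\le\tau/N$, with centers at least $\tau/N$ apart. Let $\rho\ge2\tau$. If $u$ is subharmonic on $\C$, $u\le1$ for $|z-x_0|\le\rho$, and $u\le0$ on $K$, then
\[
u(z)\le1-\frac{c_0}{A}\quad\text{for }|z-x_0|\le\frac\rho2,\qquad\text{where }A=\log\frac\rho\tau+\frac1N\log\frac\tau\ell .
\]
\end{lemma}

Agreement on a long interval then implies agreement of the components.

\begin{lemma}\label{lem:stab}
For every $\omega'\in(0,\omega)$ there are $\Lambda\ge1$ and $C$, depending also on $\omega'$, with the following property. If $L\ge1$ and $|m-\wh m|\le e^{-L}$ on $[-\Lambda L,\Lambda L]$, then
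\[
\norm{w_if_i-\wh w_i\wh f_i}_1\le Ce^{-\omega'L}\qquad(i=1,2).
\]
\end{lemma}

\subsection{Full Algorithm}

Fix a sequence of probability measures on $E$, each charging both intervals, that is weakly dense among all probability measures on $E$. It serves only to make the choice in Algorithm~\ref{alg} measurable.

\begin{algorithm}[ht]
\caption{Fitting several environments}\label{alg}
{\bf Input:} Windows $Q_1,\dots,Q_J$ with selection functions $q_1,\dots,q_J$; numbers $L\ge k$ and $\delta\in(0,1]$
\begin{algorithmic}[1]
\STATE Set $\eta=e^{-(1+\delta)L}$
\STATE For each $j$, draw $\lceil\eta^{-2}\log(200J)\rceil$ samples from $f^{q_j}$, and let $F_j$ be their empirical distribution function
\STATE Let $\wh\nu$ be the first measure in the sequence such that, for all $j$, the distribution function of $(\wh\nu*g_0)^{q_j}$ is uniformly within $2\eta$ of $F_j$ (if there is none, take the first measure)
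\end{algorithmic}
{\bf Output:} $\wh f_i=(\wh\nu|_{I_i}*g_0)/\wh\nu(I_i)$ for $i=1,2$
\end{algorithm}

With probability at least $0.99$, every $F_j$ is within $\eta$ of the true distribution function. We work on this event. The map $\nu\mapsto f^q$ is continuous from the weak topology to $L^1$, so a fitting $\wh\nu$ exists. Lemma~\ref{lem:local} then gives
\begin{equation}\label{eq:windows}
|m-\wh m|\le e^{-L}\quad\text{on every window.}
\end{equation}
It suffices to prove $\norm{w_if_i-\wh w_i\wh f_i}_1\le\eps/10$. Indeed, this implies $|w_i-\wh w_i|\le\eps/10$, and hence $\norm{f_i-\wh f_i}_1\le\eps/(5w_i)<\eps$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $J\le\lceil\log k\rceil$, since reducing $J$ to this value increases $\Psi$ by at most $1$. Take $\Lambda$ from Lemma~\ref{lem:stab} with $\omega'=\omega/2$, and set
\[
L_0=4k/\omega,\qquad X=\Lambda L_0,\qquad\rho=2X,\qquad\tau=\min\{T,k\}/5 .
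\]
Use the $J$ windows centered at $j\tau/J$ for $0\le j<J$. They lie in $[-\tau,\tau]$, and their selection functions have strength at most $\tau+\frac45\le T$. Run Algorithm~\ref{alg} with $\delta=1$ and $L=C_2k\Psi$, where $C_2$ is a large constant.

By \eqref{eq:windows}, Lemma~\ref{lem:spread} applies to the function \eqref{eq:u} with $x_0=0$ and $N=J$. Here
\[
A\le C+\log_+\frac kT+\frac{3\log k}J\le C\Psi .
\]
So \eqref{eq:back} gives, for $|x|\le X$ and $C_2$ large enough,
\[
|m(x)-\wh m(x)|\le(1+2b)\exp(6bX-c_0L/A)\le e^{-L_0}.
\]
Lemma~\ref{lem:stab} bounds the error by $Ce^{-\omega L_0/2}=C\eps^2\le\eps/10$. The number of samples is $J\lceil e^{4L}\log(200J)\rceil\le e^{5L}=(1/\eps)^{5C_2\Psi}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
Choose $\delta\in(0,\omega/2)$ with $2(1+\delta)^2/(\omega-2\delta)<2/\omega+\kappa$. Constants may now depend on $\delta$. Let $\gamma=1-c_0/5$, and fix an integer $r$ with $\gamma^r\le\delta/8$. Take $\Lambda$ from Lemma~\ref{lem:stab} with $\omega'=\omega-\delta$, and set
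\[
L_0=\frac k{\omega-2\delta},\quad L=(1+\delta)L_0,\quad X=\Lambda L_0,\quad\rho=\frac{\delta L_0}{8b},\quad\Delta=\frac{2^{-r}\rho}{\log k}.
\]
Center a window at each multiple of $\Delta$ in $[-X-\rho,X+\rho]$. There are $O(\log k)$ windows, with selection functions of strength $O(k)$. For small $\eps$, Algorithm~\ref{alg} draws at most $ke^{2(1+\delta)^2L_0}\le\eps^{-2/\omega-\kappa}$ samples.

Fix $x_0\in[-X,X]$ and define $u$ by \eqref{eq:u}. We claim that $u\le\gamma^i$ on $|z-x_0|\le2^{-i}\rho$ for $0\le i\le r$. This is true for $i=0$. Assume it for some $i<r$, and put $\tau=2^{-i-1}\rho\ge\Delta\log k$. The number $N$ of windows inside $[x_0-\tau,x_0+\tau]$ lies between $\tau/\Delta$ and $3\tau/\Delta$. Thus $\ell\le\tau/N\le\Delta$ and $N\ge\log k$. Apply Lemma~\ref{lem:spread} to $u/\gamma^i$ on the disc of radius $2\tau$. Since $\tau/\ell\le k^4$, we have $A\le\log2+4<5$, and the claim follows for $i+1$.

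In particular $u(x_0)\le\delta/8$, and \eqref{eq:back} gives
\[
|m(x_0)-\wh m(x_0)|\le(1+2b)\exp\big(\tfrac\delta4L_0-(1+\delta)L_0+\tfrac\delta4L_0\big)\le e^{-L_0}.
\]
This holds throughout $[-X,X]$. By Lemma~\ref{lem:stab}, the error is at most $Ce^{-(\omega-\delta)L_0}=C\eps e^{-\delta L_0}\le\eps/10$.
\end{proof}

\section{Proofs for the Lemmas}\label{sec:detail}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
The map $\zeta=\sin(\pi z/2b)$ sends $\Omega$ conformally onto the plane with the real rays $|\zeta|\ge1$ removed. Define $\alpha_j$ by $\tanh\alpha_j=\sin(\pi a_j/2b)$, or equivalently $e^{\alpha_j}=\tan(\frac\pi4+\frac{\pi a_j}{4b})$. Put
\[
\zeta_0=\tanh\frac{\alpha_1+\alpha_2}2,\qquad
s=\tanh\frac{\alpha_2-\alpha_1}2=\frac{e^{\alpha_2}-e^{\alpha_1}}{e^{\alpha_2}+e^{\alpha_1}}=\frac{\sin\frac{\pi(a_2-a_1)}{4b}}{\cos\frac{\pi(a_1+a_2)}{4b}} .
\]
Then $0<s<1$ and $0\le\zeta_0<1$, with $\zeta_0=0$ exactly when $a_1+a_2=0$. Since $a_1+a_2=|I_1|-|I_2|$, equation \eqref{eq:omega} reads $\sin(\pi\omega/2)=s$.

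The M\"obius map $\xi=(\zeta-\zeta_0)/(1-\zeta_0\zeta)$ fixes $\pm1$ and sends $\tanh\alpha_1,\tanh\alpha_2$ to $-s,s$. So $z\mapsto\xi$ maps $\Omega\setminus E$ onto the plane with the real rays $|\xi|\ge s$ removed. The map $\xi=2sv/(1+v^2)$ sends the disc $|v|<1$ conformally onto the same domain. Let $z=\psi(v)$ be the resulting correspondence. All three maps commute with conjugation, are increasing on the real segments involved, and extend continuously (in the Riemann sphere), along with their inverses, to the closed upper and lower halves of their domains.

On $|v|=1$ we have $\xi=s/\re v$. Thus $E\setminus\{\pm b\}$ corresponds to the arcs $|\re v|>s$. The rest of $\partial\Omega$ apart from $\pm b$, together with the two ends of the strip, corresponds to the open arcs $|\re v|<s$. The latter arcs are given by $|\arg(-v^2)|<\pi\omega$. Define
\[
H(\psi(v))=\omega+\frac2\pi\sum_{j\ge1}\frac{\sin\pi j\omega}{j}(-v^2)^j
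=\omega+\frac1{\pi i}\log\frac{1+e^{-i\pi\omega}v^2}{1+e^{i\pi\omega}v^2}.
\]
Comparing Fourier coefficients shows that the real part is the Poisson integral of the indicator of these arcs. The closed form is continuous on the closed disc except at their four endpoints. This proves (a), and setting $v=iy$ proves (b).

The diameter $v=iy$ corresponds to the imaginary $\xi$-axis. If $\zeta_0=0$, this is the imaginary $z$-axis. Otherwise it is the circle in the $\zeta$-plane with diameter $[\zeta_0,1/\zeta_0]$, minus the point $1/\zeta_0$. This circle avoids the critical values $\pm1$ of the sine. Its preimage is therefore an arc of finite length with ends $b\pm iy_0$, where $\cosh(\pi y_0/2b)=1/\zeta_0$. This proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Let $\sigma=\sigma^+-\sigma^-$ be the Jordan decomposition, and put
\[
\nu^\pm=\sigma^\pm+\big(\tfrac12-\sigma^\pm(I_1)\big)\delta_{-b}+\big(\tfrac12-\sigma^\pm(I_2)\big)\delta_b .
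\]
These measures are balanced and differ by $\sigma$. Each has mass at least $\frac14$ at both $-b$ and $b$, so the densities $f^\pm=\nu^\pm*g_0$ satisfy $|f^+/f^--1|\le4\eta$. For every $q$, the ratio $(f^+)^q/(f^-)^q$ is then within $8\eta/(1-4\eta)\le16\eta$ of $1$. The Kullback--Leibler divergence of one round is at most the $\chi^2$-divergence, hence at most $256\eta^2$. By the chain rule and Pinsker's inequality, the two laws of the whole run are within total variation distance $\sqrt{128n\eta^2}$. Telling them apart requires this distance to be at least $0.98$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Use the notation of Lemma~\ref{lem:conf}, and orient $\Gamma$ by increasing $y$. For $j=0,1,2$ let
\begin{align*}
A_j&=\frac1{2\pi i}\int_\Gamma(z-z_0)^je^{z^2-LH(z)}\dir z\\
&=\frac1{2\pi}\int_{-1}^1\big[(\psi(iy)-z_0)^je^{\psi(iy)^2}\psi'(iy)\big]\,e^{-LH(\psi(iy))}\dir y .
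\end{align*}
These numbers are real by symmetry. The bracket is integrable by Lemma~\ref{lem:conf}(c), and near $0$ it equals $(iy)^j\psi'(0)^{j+1}e^{z_0^2}(1+O(y))$. By Lemma~\ref{lem:conf}(b), the function $H(\psi(iy))$ is real, even and increasing in $|y|$, and equals $\omega+\frac2\pi\sin(\pi\omega)y^2+O(y^4)$. Laplace's method gives
\[
A_0\asymp L^{-1/2}e^{-\omega L},\qquad A_1=O(L^{-3/2}e^{-\omega L}),\qquad-A_2\asymp L^{-3/2}e^{-\omega L}.
\]
For $A_1$ we used that the leading term of the bracket is odd. Put $\beta=A_1/A_0=O(1/L)$, and define
\[
\Phi(z)=(z-z_0-\beta)\,e^{z^2-LH(z)},\qquad
\dir\sigma^0(\mu)=\frac{\Phi(\mu+i0)-\Phi(\mu-i0)}{2\pi i}\dir\mu\quad\text{on }E .
\]
The measure $\sigma^0$ is real, and $\norm{\sigma^0}\le C$. Writing $y=\im z$, we have $|\Phi(z)|\le C(1+|y|)e^{-y^2}$ in the slit strip. On its sides the same bound holds with an extra factor $e^{-L}$.

Let $\phi$ be entire with $|\phi(z)|=O(e^{y^2/2})$ in $\Omega$. Apply Cauchy's theorem to $\phi\Phi$ in the upper and lower halves of $\Omega$, and add the results. The points $\pm b$ cause no difficulty because $\Phi$ is bounded. The integrals along the gap cancel, and we get
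\[
\int_E\phi\dir\sigma^0=\frac1{2\pi i}\Big(\int_{-b-i\infty}^{-b+i\infty}-\int_{b-i\infty}^{b+i\infty}\Big)\phi\,\Phi\dir z .
\]
The choices $\phi(z)=g_z(x)$ and $\phi=1$ give
\[
|\sigma^0*g_0|\le Ce^{-L}(g_{-b}+g_b),\qquad\sigma^0(E)=O(e^{-L}).
\]
Now do the same in the part of $\Omega$ to the right of $\Gamma$. Its boundary consists of $\Gamma$ and part or all of the line $\re z=b$, and it meets $\R$ in $(z_0,b)$. For a fixed polynomial $\phi$ this yields
\[
\int_{I_2}\phi\dir\sigma^0=\frac1{2\pi i}\int_\Gamma\phi\,\Phi\dir z+O(e^{-L}).
\]
Hence $\sigma^0(I_2)=A_1-\beta A_0+O(e^{-L})=O(e^{-L})$, and so $\sigma^0(I_1)=O(e^{-L})$ too. Since $\omega<1$,
\[
\Big|\int_{I_2}(\mu-z_0)\dir\sigma^0\Big|=|A_2-\beta A_1+O(e^{-L})|\ge cL^{-3/2}e^{-\omega L}.
\]
Let $\sigma$ be a small constant multiple of $\sigma^0-\sigma^0(I_1)\delta_{-b}-\sigma^0(I_2)\delta_b$. Then $\sigma$ is $e^{-L}$-hidden, and $|\int\mu\dir\sigma_2|\ge cL^{-3/2}e^{-\omega L}$. Apply \eqref{eq:mean} to $\sigma_2$ with $K=L$.
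\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Expand $e^{(x-t)\mu-\mu^2/2}=\sum_{i\ge0}P_i(x)\mu^i$, where the $P_i$ are polynomials. Let $p_y$ be proportional to $g_0^q\cdot(\sum_{i<d}y_iP_i)_+$, or equal to $g_0^q$ if that function vanishes almost everywhere. We may assume $d\ge(1+4b^2)T$, because otherwise the claimed bound is at least $2$ for a suitable $C$.

Let $\nu^t$ be the probability measure proportional to $e^{t\mu}\nu$, and put
\[
G(x)=\int e^{(x-t)\mu-\mu^2/2}\dir\nu^t,\qquad\wt G(x)=\sum_{i<d}P_i(x)\int\mu^i\dir\nu^t .
\]
Then $f^q\propto g_0^q\,G$, and $p_y\propto g_0^q\,\wt G_+$ unless the latter vanishes. In either case
\[
\norm{f^q-p_y}_1\le\frac{2\int|G-\wt G|\,g_0^q}{\int G\,g_0^q}.
\]
By Jensen's inequality, the denominator is at least $e^{-bT-b^2/2}\ge e^{-Cd}$. For the numerator, let $r=\sqrt{d/T}\ge2b$. Cauchy's estimate on $|\mu|=r$ gives $|P_i(x)|\le r^{-i}e^{r|x-t|+r^2/2}$. Therefore $|G-\wt G|\le2(b/r)^de^{r|x-t|+r^2/2}$, and \eqref{eq:subg} gives
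\[
\int|G-\wt G|\,g_0^q\le4(b/r)^de^{rT+r^2}\le4e^{2d}\,(b^2T/d)^{d/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:miss}]
Let $\Delta=\min\{|I_1|,|I_2|\}/(N+2)$, $\mu_j=-b+j\Delta$ and $P=\lfloor2b/\Delta\rfloor\le CN$. Put $Z=E\cap\{\mu_0,\dots,\mu_P\}$. The first $N+2$ of these grid points lie in $I_1$, and the last $N+2$ lie in $I_2$. We claim that, for all $\phi\in V$ and $c_1,c_2\in\R$,
\begin{equation}\label{eq:far}
\eta:=\max_Z\big|\phi(\mu)-c_1\one_{I_1}-(c_2+\mu)\one_{I_2}\big|\ge e^{-CN}.
\end{equation}
Given this, duality between $\ell^\infty(Z)$ and $\ell^1(Z)$ provides $\sigma$ of norm $1$ that annihilates $V$, $\one_{I_1}$ and $\one_{I_2}$, and has $\int\mu\dir\sigma_2\ge e^{-CN}$. The lemma then follows from \eqref{eq:mean}, with $K$ a large multiple of $N$.

To prove \eqref{eq:far}, put $v_j=\phi(\mu_{j+2})-2\phi(\mu_{j+1})+\phi(\mu_j)$. Among $v_0,\dots,v_{P-2}$, the first $N$ and the last $N$ have absolute value at most $4\eta$. Also
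\begin{equation}\label{eq:tele}
\sum_{j=0}^{P-2}v_j=\big(\phi(\mu_P)-\phi(\mu_{P-1})\big)-\big(\phi(\mu_1)-\phi(\mu_0)\big)\ge\Delta-4\eta .
\end{equation}
Let $(\mathsf Sx)_j=x_{j+1}$ be the shift. The sequence $v$ is annihilated by $\prod_j(\mathsf S-e^{t_j\Delta})^{d_j}$. So $\mathsf A\mathsf Bv=0$, where
\[
\mathsf A=\prod_{t_j\le0}(1-e^{t_j\Delta}\mathsf S^{-1})^{d_j},\qquad\mathsf B=\prod_{t_j>0}(1-e^{-t_j\Delta}\mathsf S)^{d_j}.
\]
These products have $p$ and $p'$ linear factors, with $p+p'\le N$. In each factor the coefficient of the shift has modulus at most $1$.

We use the following estimate. Let $x_0,\dots,x_{P'}$ be a sequence with $P'\le P$. If $|x_j|\le\beta$ for $j<p$ and $|(\mathsf Ax)_j|\le\beta$ for $p\le j\le P'$, then $|x_j|\le2^{P+2p}\beta$ for all $j$. Indeed, after extending $x$ by zero to negative indices, $|(\mathsf Ax)_j|\le2^p\beta$ for all $j\le P'$. The coefficients of $\mathsf A^{-1}$, as a power series in $\mathsf S^{-1}$, are dominated by those of $(1-z)^{-p}$. The first $P+1$ of these sum to $\binom{P+p}p\le2^{P+p}$, which proves the estimate. Reversing the sequence gives the same estimate for $\mathsf B$, in terms of the last $p'$ entries.

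Apply the estimate for $\mathsf A$ to $x=\mathsf Bv$ on $0\le j\le P-2-p'$. Its first $p$ entries involve only $v_0,\dots,v_{N-1}$, so they are at most $2^N\cdot4\eta$ in absolute value. We obtain $|\mathsf Bv|\le2^{P+3N}\cdot4\eta$ on this range. The estimate for $\mathsf B$ now gives $|v_j|\le2^{2P+5N}\cdot4\eta$ for $0\le j\le P-2$. Together with \eqref{eq:tele}, this proves \eqref{eq:far}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adapt}]
Take $Z$ from Lemma~\ref{lem:miss}. Let $\bar\nu$ spread mass $\frac12$ uniformly over each $Z\cap I_i$. Let $\mathcal H\subset\R^Z$ be the Euclidean space of signed measures with zero mass on each interval. Draw a standard Gaussian vector $Y$ in $\mathcal H$, and put
\[
\nu=\bar\nu+\lambda Y,\qquad\lambda=\tfrac18|Z|^{-3/2},\qquad f_2=2\,\nu|_{I_2}*g_0 .
\]
With probability at least $\frac{15}{16}$ we have $\norm Y_2\le4|Z|^{1/2}$. In that case $\nu$ is a balanced probability measure, since every atom of $\bar\nu$ is at least $1/(2|Z|)$.

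Run the procedure on $\nu$, whether or not $\nu$ is nonnegative, and fix its private randomness. Given the earlier answers, each new value is a fixed affine function of $Y$. By induction, the law of $Y$ given the whole transcript is a translate of the standard Gaussian on the subspace of $\mathcal H$ that annihilates all the measured functions. This subspace contains the measure $\sigma$ of Lemma~\ref{lem:miss}, whose Euclidean norm satisfies $\norm\sigma_2\le1$. Condition also on the component of $Y$ orthogonal to $\sigma$. Then $\wh f_2$ is fixed, and $f_2$ is a fixed function plus
\[
\frac{2\lambda\,\xi}{\norm\sigma_2}\;\sigma_2*g_0,\qquad\xi\sim N(0,1).
\]
The values of $\xi$ for which $\norm{f_2-\wh f_2}_1<\eps$ lie in an interval of length at most $\eps e^{CN}/\lambda$. This is at most $\frac14$ when $C_1$ is large. So the procedure succeeds with probability at most $\frac14$, and with probability at most $\frac4{15}$ conditionally on $\nu\ge0$. Some balanced $\nu$ therefore has success probability below $\frac12$.
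\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $t$ be the point of $Q$ nearest to $0$, so that $Q\subset\{q>0\}$ and $\ell(1+|t|)\le1$. Put $\beta=0$ for a tilt and $\beta=t$ for a tail. On $\{q>0\}$, the density $f^q$ agrees with the entire function
\[
p(z)=p(t)\,e^{-\beta(z-t)-(z-t)^2/2}\,M(z)/M(t).
\]
By \eqref{eq:growth}, $|p(z)|\le Cp(t)$ for $|z-t|\le2\ell$, and $p\ge cp(t)$ on $Q$. As $\int_Qp\le1$, we get $p(t)\le C/\ell$. On $\{q>0\}$ we have $\beta(x-t)\ge0$, so $1\le p(t)\int e^{-y^2/2+b|y|}\dir y$. Hence $p\ge c$ on $Q$. The same bounds hold for the function $\wh p$ attached to $\wh f^q$.

Let $\phi$ be the difference of the two distribution functions on $Q$, rescaled to $[0,1]$, and let $\eta=3e^{-(1+\delta)L}$. Then $|\phi|\le\eta$. Since $\ell|p-\wh p|\le C$ on $|z-t|\le2\ell$, Cauchy's estimates give $|\phi^{(r)}|\le C_r$ for each $r\ge3$. By \eqref{eq:LK},
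\[
\ell\,|p-\wh p|+\ell^2|p'-\wh p\,'|\le C_r\,\eta^{1-2/r}\quad\text{on }Q.
\]
Also $|\wh p\,'/\wh p|\le|\beta|+\ell+b\le C/\ell$ on $Q$. Therefore
\[
|m-\wh m|=\Big|\frac{p'}p-\frac{\wh p\,'}{\wh p}\Big|\le\frac{|p'-\wh p\,'|}p+\frac{|\wh p\,'|}{\wh p}\cdot\frac{|p-\wh p|}p\le C_r\,k^4\eta^{1-2/r}.
\]
Choose $r$ with $(1+\delta)(1-2/r)\ge1+\delta/2$. Since $L\ge k$, the right side is at most $e^{-L}$ for large $k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Assume $x_0=0$. Let $\lambda$ be the uniform probability measure on $K$, and consider its Green potential in the disc $|z|\le\rho$,
\[
U(z)=\int\log\frac{|\rho^2-zt|}{\rho\,|z-t|}\dir\lambda(t).
\]
It is continuous, harmonic off $K$, and zero on $|z|=\rho$. When $|z|,|t|\le\rho/2$, the pseudo-hyperbolic distance $\rho|z-t|/|\rho^2-zt|$ is at most $\frac45$. So $U\ge\log\frac54$ on $|z|\le\rho/2$.

For an upper bound, the integrand is at most $\log(2\rho/\tau)+\log(\tau/|z-t|)$. On each side of $\re z$, number the intervals $i=0,1,\dots$ by the distance of their centers from $\re z$. The average of $\log(\tau/|z-t|)$ over any interval of length $\ell$ is at most $\log(2e\tau/\ell)$; we use this for $i=0$. For $i\ge1$, every point of the interval is at distance at least $i\tau/(2N)$ from $z$. Hence
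\[
U(z)\le\log\frac{2\rho}\tau+\frac2N\log\frac{2e\tau}\ell+\frac2N\sum_{i=1}^N\log\frac{2N}i\le C_0A
\]
for an absolute constant $C_0\ge1$, because $A\ge\log2$ and the last term is at most $2\log(2e)$.

The function $u+U/(C_0A)$ is upper semicontinuous on the closed disc and subharmonic inside it off $K$. It is at most $1$ on the circle and on $K$, and so at most $1$ throughout. Take $c_0=\log(\frac54)/C_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
We apply Lemma~\ref{lem:conf} to the enlarged intervals $[-b-\delta,a_1]$ and $[a_2,b+\delta]$. In this proof $\Omega,h,\Gamma$ refer to that pair, and $\omega_\delta$ is its exponent \eqref{eq:omega}. Since $\omega_\delta\to\omega$ as $\delta\to0$, we can fix $\delta\in(0,1]$ with $\omega_\delta-\delta>\omega'$. Put $\Lambda=1/\delta$. Constants may depend on $\delta$.

\emph{The sides of the strip.} Let $\lambda=M(0)/\wh M(0)\le e^{b^2/2}$, and define
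\[
\sigma=e^{-\mu^2/2}(\nu-\lambda\wh\nu),\qquad F(x)=\int e^{x\mu}\dir\sigma=M(x)-\lambda\wh M(x),\qquad S(z)=\int\frac{\dir\sigma(\mu)}{z-\mu}.
\]
Integrating the hypothesis from $0$ gives $|\log(\lambda\wh M/M)|\le\Lambda Le^{-L}$ on $[-\Lambda L,\Lambda L]$. So $|F(x)|\le CLe^{-L}e^{b|x|}$ on this interval, while $|F(x)|\le Ce^{b|x|}$ everywhere. For $\re z>b$ we have $S(z)=\int_0^\infty e^{-zx}F(x)\dir x$, and for $\re z<-b$ we have $S(z)=-\int_{-\infty}^0e^{-zx}F(x)\dir x$. Splitting these integrals at $|x|=\Lambda L$ gives
\[
|S|\le CLe^{-L}\quad\text{on }\partial\Omega=\{|\re z|=b+\delta\}.
\]

\emph{The interior.} Extend $h$ by zero to the slits, so that it is continuous on $\Omega$. The open set $\mathcal U=\{z\in\Omega:h(z)>\delta\}$ is at positive distance from the compact set $E\subset\Omega$. Hence $|S|\le C$ on its closure. The function $\log|S|+L(h-\delta)$ is subharmonic and bounded above on $\mathcal U$. At each finite boundary point, either $h=\delta$ or the point lies on $\partial\Omega$. In both cases the upper limit is at most $\log(CL)$. By the maximum principle,
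\begin{equation}\label{eq:S}
|S|\le CLe^{-(\omega_\delta-\delta)L}\le Ce^{-\omega'L}\quad\text{on }\{h\ge\omega_\delta\}\cup\partial\Omega .
\end{equation}

\emph{The components.} Choose $y_1>0$ such that $h\ge\omega_\delta$ where $|\im z|\ge y_1$. Let $\gamma$ be the boundary of the rectangle $|\re z|\le b+\delta$, $|\im z|\le y_1$. If $a_1+a_2=0$, let $\gamma_2$ be the boundary of its right half. Otherwise let $\gamma_2$ consist of $\Gamma$ and the vertical segment joining its ends. Orient both contours positively. By Lemma~\ref{lem:conf}, both have finite length and lie in the set in \eqref{eq:S}. The contour $\gamma$ encloses $E$, while $\gamma_2$ encloses $I_2$ and not $I_1$. By Cauchy's formula,
\[
w_2f_2(x)-\lambda\wh w_2\wh f_2(x)=\int_{I_2}e^{\mu^2/2}g_\mu(x)\dir\sigma(\mu)=\frac1{2\pi i}\oint_{\gamma_2}e^{z^2/2}g_z(x)S(z)\dir z .
\]
The same integral over $\gamma$ equals $f(x)-\lambda\wh f(x)$. The norms $\norm{e^{z^2/2}g_z}_1$ are bounded on both contours, so $\norm{w_if_i-\lambda\wh w_i\wh f_i}_1\le Ce^{-\omega'L}$ for $i=1,2$. Finally, $|1-\lambda|=|\int(f-\lambda\wh f)|\le Ce^{-\omega'L}$, which lets us replace $\lambda$ by $1$.
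\end{proof}

\end{document}
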